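# Convergence of Viscosity Iterative Sequences for a Finite Family of Mappings in Convex Geodesic Spaces

Claude

*Autonomous unpublished manuscript*

Qing, Cho, and Qin proved that implicit and explicit viscosity algorithms converge to a common zero of finitely many $m$-accretive operators in a strictly convex, reflexive Banach space with a weakly continuous duality map. We extend both theorems to nonexpansive mappings of strictly convex, reflexive, complete metric spaces with a convex geodesic bicombing. The duality map is replaced by a partly uniform version of the condition that no triangle has two nonacute angles, and uniform convexity is not assumed. Under the fully uniform version, reflexivity is automatic and a single mapping needs no strict convexity. For families of compact mappings, strict convexity and the plain angle condition are necessary and sufficient.

## 1. Introduction

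Let $K$ be a nonempty closed convex subset of a real Banach space $E$ with normalized duality mapping $J$. We write $F(T)$ for the fixed point set of a mapping $T$. If $A$ is $m$-accretive with domain in $K$, then $J_A=(I+A)^{-1}$ maps $K$ nonexpansively into itself, and $F(J_A)$ is the zero set $N(A)$. Given such operators $A_1,\dots,A_r$, positive weights $a_0,\dots,a_r$ with sum $1$, and a contraction $f:K\to K$, put $S_r=a_0I+a_1J_{A_1}+\dots+a_rJ_{A_r}$ and consider

$$x_n=\alpha_nf(x_n)+(1-\alpha_n)S_rx_n,\qquad z_{n+1}=\alpha_nf(z_n)+(1-\alpha_n)S_rz_n,\tag{1.1}$$

where $0<\alpha_n\le1$. These algorithms descend from the work of Browder [2], Moudafi [3], and Zegeye and Shahzad [4]. Qing, Cho, and Qin [1] obtained the following result.

**Theorem QCQ.** *Suppose that $E$ is reflexive and strictly convex, that it has a weakly continuous duality map, and that $F=\bigcap_iN(A_i)\ne\emptyset$. If $\|x_n-S_rx_n\|\to0$, then $x_n$ converges strongly to the point $x^*\in F$ satisfying*

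$$\langle(I-f)x^*,J(p-x^*)\rangle\ge0,\qquad p\in F.\tag{1.2}$$

*If also $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\|z_n-S_rz_n\|\to0$, then $z_n\to x^*$.*

More is known in Banach spaces. Reich [5] proved that Browder's path converges in every uniformly smooth space. Takahashi and Ueda [6] treated reflexive spaces with a uniformly Gâteaux differentiable norm. Their method, combined with the results of Chidume and Chidume [7] and Suzuki [8, 9], shows that such a norm can replace the weakly continuous duality map in Theorem QCQ. It also shows that the two assumptions on the residuals are superfluous when $\alpha_n\to0$.

Without linear structure, Kirk [10] and Saejung [11] proved convergence for a constant $f$ in complete CAT(0) spaces. The work closest to ours is that of Pinto [12]. He defined uniformly smooth hyperbolic spaces by means of an additional pairing that imitates $\langle x-y,J(u-v)\rangle$. Building on Kohlenbach and Sipoş [13], he proved the next theorem, together with quantitative versions and applications to explicit algorithms.

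**Theorem P.** *Let $C$ be a nonempty bounded closed convex subset of a complete hyperbolic space which is uniformly smooth and uniformly convex, with a monotone modulus of convexity. Let $T:C\to C$ be nonexpansive and $u\in C$. Then the points $x_t=(1-t)Tx_t\oplus tu$ converge to a fixed point of $T$ as $t\to0$.*

Here $(1-t)x\oplus ty$ is the point with parameter $t$ on the distinguished geodesic from $x$ to $y$. Theorem P does not contain Reich's theorem, which needs no uniform convexity. Nor does it cover the spaces of Theorem QCQ, which need be neither uniformly convex nor uniformly smooth.

In this paper we study the algorithms

$$x_n=(1-\alpha_n)S_rx_n\oplus\alpha_nf(x_n),\tag{1.3}$$

$$z_{n+1}=(1-\alpha_n)S_rz_n\oplus\alpha_nf(z_n)\tag{1.4}$$

in complete geodesic spaces with a convex metric, where $S_r$ is a geodesic average of the identity and $r$ nonexpansive mappings with a common fixed point. Smoothness is expressed by a condition on triangles, which comes in three strengths, $(A_0)$, $(A_1)$, and $(A_2)$. We prove the following.

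* Theorem QCQ holds in every reflexive, strictly convex space of this kind that satisfies $(A_1)$. This class contains the spaces of both Theorem QCQ and Theorem P.
* Condition $(A_2)$ implies reflexivity and the fixed point property. Reich's theorem therefore holds in these spaces without uniform or strict convexity.
* The algorithms converge for all families of compact mappings exactly when the space is strictly convex and satisfies $(A_0)$. This determines the proper spaces of this kind in which the theorem holds.

The gain is in the class of spaces. The Banach space case, Corollary 3.4, is known, and we give no rates of convergence.

## 2. Preliminaries

By a *convex geodesic space* we mean a complete metric space $(X,d)$ in which a path $\gamma_{xy}(t)=(1-t)x\oplus ty$, $0\le t\le1$, from $x$ to $y$ is chosen for all $x,y\in X$, so that

* $d(\gamma_{xy}(s),\gamma_{xy}(t))=|s-t|\,d(x,y)$;
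* the function $t\mapsto d(\gamma_{xy}(t),\gamma_{x'y'}(t))$ is convex for all $x,y,x',y'$.

Such a choice is a convex geodesic bicombing in the sense of [14]. In particular, $t\mapsto d(\gamma_{xy}(t),p)$ is convex for every $p$, and

$$d\big((1-t)x\oplus ty,(1-t)x'\oplus ty'\big)\le(1-t)d(x,x')+t\,d(y,y').\tag{2.1}$$

The image of $\gamma_{xy}$ is denoted by $[x,y]$. A set is *convex* if it contains $[x,y]$ whenever it contains $x$ and $y$. Closed balls $B(p,R)$ are convex. Every nonempty closed convex subset of $X$, or of a Banach space, is a convex geodesic space.

The space $X$ is *strictly convex* if $d(\gamma_{xy}(t),p)<\max\{d(x,p),d(y,p)\}$ whenever $x\ne y$ and $0<t<1$. It is *reflexive* if every family of bounded closed convex sets with the finite intersection property has a common point. It is *proper* if its closed balls are compact. A mapping is *compact* if it maps bounded sets into compact sets.

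For $u,x,y\in X$, put

$$g(u;x,y)=d(x,y)-d(y,[x,u]),\qquad \Delta(u;x,y)=\max\{g(u;x,y),\,g(u;y,x)\}.\tag{2.2}$$

Thus $g(u;x,y)\ge0$ measures how much closer to $y$ one can get by moving from $x$ towards $u$. In the Euclidean plane it vanishes exactly when the angle at $x$ is not acute. By (2.1), $g$ and $\Delta$ are $2$-Lipschitz in each variable. With the convention $\inf\emptyset=\infty$, our conditions are as follows.

* $(A_0)$ $\Delta(u;x,y)>0$ whenever $x\ne y$.
* $(A_1)$ For all $u,y\in X$, every bounded set $B$, and every $\varepsilon>0$,
$$\inf\{\Delta(u;x,y):x\in B,\ d(x,y)\ge\varepsilon\}>0.$$
* $(A_2)$ For every bounded set $B$ and every $\varepsilon>0$,
$$\inf\{\Delta(u;x,y):u,x,y\in B,\ d(x,y)\ge\varepsilon\}>0.$$

Clearly $(A_2)\Rightarrow(A_1)\Rightarrow(A_0)$, and the three are equivalent in proper spaces.

**Lemma 2.1.** *A closed convex subset of a Banach space $E$ satisfies $(A_1)$ if the norm is uniformly Gâteaux differentiable, and $(A_2)$ if $E$ is uniformly smooth. The first hypothesis holds if $E$ is reflexive and has a weakly continuous duality map $J_\varphi$.*

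*Proof.* Put $w=x-y$, $h=u-y$, and $\Delta=\Delta(u;x,y)$, and let $0<\tau\le1$. The points with parameter $\tau/(1+\tau)$ on $[x,u]$ and parameter $\tau$ on $[y,u]$ give

$$\|w+\tau h\|\ge(1+\tau)(\|w\|-\Delta),\qquad\|w-\tau h\|\ge\|w\|-\Delta.$$

Hence

$$3\Delta\ge\tau\|w\|-\big(\|w+\tau h\|+\|w-\tau h\|-2\|w\|\big).$$

The bracket is $o(\tau)$ uniformly for $\|w\|\ge\varepsilon$, with $h$ fixed in the first case and $h$ bounded in the second. A sufficiently small $\tau$ therefore gives $\Delta\ge\tau\varepsilon/6$.

For the last assertion, let $\|w_n\|=1$ and $\tau_n\downarrow0$, and put $j(v)=J_\varphi(v)/\varphi(\|v\|)$. For large $n$,

$$0\le\frac{\|w_n+\tau_nh\|+\|w_n-\tau_nh\|-2}{\tau_n}\le\langle h,\,j(w_n+\tau_nh)-j(w_n-\tau_nh)\rangle.$$

Every subsequence has a further subsequence along which $w_n$ converges weakly to some $w$. Along it both functionals converge weak* to $J_\varphi(w)/\varphi(1)$. So the quotient tends to $0$. □

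The next estimate replaces the usual computations with the duality map.

**Lemma 2.2.** *Let $S:X\to X$ be nonexpansive, $0<t\le1$, and $x=(1-t)Sx\oplus tu$. Then*

$$g(u;x,y)\le2d(x,Sx)+\frac{d(y,Sy)}{t},\qquad y\in X.\tag{2.3}$$

*Proof.* The function $\psi(s)=d((1-s)Sx\oplus su,\,y)$ is convex, $\psi(t)=d(x,y)$, and $\psi(0)\le\psi(t)+d(y,Sy)$. For $s\ge t$, convexity gives $\psi(s)\ge\psi(t)-d(y,Sy)/t$. For $s\le t$, the triangle inequality gives $\psi(s)\ge\psi(t)-d(x,Sx)$. Finally, by (2.1), each point of $[x,u]$ is within $d(x,Sx)$ of a point of $[Sx,u]$. □

Let $T_1,\dots,T_r:X\to X$ be nonexpansive, and let $a_0\ge0$ and $a_1,\dots,a_r>0$ have sum $1$. Put $T_0=I$ and $U_r=T_r$. For $i=r-1,\dots,0$, define

$$U_ix=(1-b_i)T_ix\oplus b_iU_{i+1}x,\qquad b_i=\frac{a_{i+1}+\dots+a_r}{a_i+\dots+a_r},\tag{2.4}$$

and set $S_r=U_0$. In a Banach space, $S_r=a_0I+a_1T_1+\dots+a_rT_r$. The following lemma is the geodesic form of an observation of Bruck [15].

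**Lemma 2.3.** *The mapping $S_r$ is nonexpansive. If $F=\bigcap_{i=1}^rF(T_i)\ne\emptyset$, and either $r=1$ or $X$ is strictly convex, then $F(S_r)=F$.*

*Proof.* Each $U_i$ is nonexpansive by (2.1) and fixes the points of $F$. Since $d(x,S_rx)=b_0\,d(x,U_1x)$, we have $F(S_r)=F(U_1)$, which settles the case $r=1$.

Now let $1\le i<r$, $U_ix=x$, and $p\in F$. Then $d(x,p)\ge\max\{d(T_ix,p),d(U_{i+1}x,p)\}$, so strict convexity forces $T_ix=U_{i+1}x=x$. Induction on $i$ finishes the proof. □

**Lemma 2.4.** *Let $U:X\to X$ be nonexpansive with a fixed point, $0<b<1$, and $Sx=(1-b)x\oplus bUx$. If $\{w_n\}$ is bounded and $d(w_{n+1},Sw_n)\to0$, then $d(w_n,Sw_n)\to0$.*

*Proof.* We use the argument of Goebel and Kirk [16]. Take a ball centered at a fixed point of $U$ and containing $\{w_n\}$. It is invariant under $U$ and $S$; let $D$ be its diameter. For $v$ in this ball, put $v_k=S^kv$, $c_k=d(v_k,Uv_k)$, and $\beta=(1-b)^{-1}$. Since $d(v_k,v_{k+1})=bc_k$, we have $c_{k+1}\le(1-b)c_k+bc_k=c_k$. We claim that

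$$d(v_k,Uv_{k+l})\ge(1+lb)c_k-\beta^l(c_k-c_{k+l}),\qquad k,l\ge0.\tag{2.5}$$

This is clear for $l=0$. If it holds for $l$, then $1+lb\le\beta^l$ gives

$$\begin{aligned}(1+lb)c_k-\beta^l(c_k-c_{k+l+1})&\le d(v_{k+1},Uv_{k+l+1})\\&\le(1-b)\,d(v_k,Uv_{k+l+1})+(l+1)b^2c_k.\end{aligned}$$

As $1+lb-(l+1)b^2=(1-b)(1+(l+1)b)$, the claim follows for $l+1$.

Given $\varepsilon>0$, choose $l$ with $(1+lb)\varepsilon\ge D+1$. By (2.5), $c_k\ge\varepsilon$ implies $c_k-c_{k+l}\ge\beta^{-l}$. Hence $c_m<\varepsilon$ for $m=l(\lfloor D\beta^l\rfloor+1)$, whatever $v$ is. Taking $v=w_n$, we obtain

$$d(w_{n+m},Sw_{n+m})\le2d(w_{n+m},S^mw_n)+\varepsilon.$$

The first term on the right tends to $0$ as $n\to\infty$. □

**Lemma 2.5** (see [17]). *Suppose that $c_n\ge0$ and $c_{n+1}\le(1-\lambda_n)c_n+\lambda_n\sigma_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$, and $\limsup\sigma_n\le0$. Then $c_n\to0$.*

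Uniformly smooth Banach spaces are reflexive, and they have the fixed point property and normal structure by theorems of Baillon [18] and Turett [19]. The next proposition is a metric version of these facts, proved without a dual space. It is what allows us to dispense with uniform convexity.

**Proposition 2.6.** *Let $X$ be a convex geodesic space satisfying $(A_2)$. Then the following hold.*

(i) *$X$ is reflexive.*

(ii) *Every bounded closed convex set $C$ of diameter $D>0$ lies in a ball $B(c,R)$ with $c\in C$ and $R<D$.*

(iii) *Every nonexpansive self-mapping of a nonempty bounded closed convex subset of $X$ has a fixed point.*

*Proof.* (i) It suffices to consider a downward directed family $\mathcal C$ of nonempty closed convex subsets of a bounded closed convex set $C_0$. Put $\rho(x)=\sup_{C\in\mathcal C}d(x,C)$. We first show that $\rho_0=\inf_{C_0}\rho$ is zero.

Suppose that $\rho_0>0$. By $(A_2)$, there is $\delta>0$ such that $\Delta(u;x,y)\ge\delta$ for $u,x,y\in C_0$ with $d(x,y)\ge\rho_0/2$. Let $\eta=\min\{\delta,\rho_0\}/4$. Choose $x\in C_0$ with $\rho(x)<\rho_0+\eta$, then $C_1\in\mathcal C$ with $d(x,C_1)>\rho_0-\eta$, and then any $u\in C_1$.

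Let $C\in\mathcal C$ with $C\subset C_1$, and take $y\in C$ with $d(x,y)<\rho_0+\eta$. Since $[y,u]\subset C_1$, we have $d(x,y)\ge\rho_0/2$ and $g(u;y,x)<2\eta<\delta$. Therefore $g(u;x,y)\ge\delta$, and the compact set

$$\{v\in[x,u]:d(v,C)\le\rho_0+\eta-\delta\}$$

is nonempty. These sets are downward directed, so they have a common point $v\in C_0$. Then $\rho(v)\le\rho_0+\eta-\delta<\rho_0$, a contradiction.

Starting with $\mathcal C_0=\mathcal C$, we may now choose points $x_k$ and families $\mathcal C_k$ recursively so that

$$\sup_{C\in\mathcal C_{k-1}}d(x_k,C)<2^{-k},\qquad\mathcal C_k=\{C\cap B(x_k,2^{-k}):C\in\mathcal C_{k-1}\}.$$

Each $\mathcal C_k$ is again a directed family of nonempty closed convex sets, and $d(x_k,x_{k+1})\le2^{-k}+2^{-k-1}$. The limit of $\{x_k\}$ lies in every member of $\mathcal C$.

(ii) Suppose instead that $\sup_{z\in C}d(c,z)=D$ for every $c\in C$. Take $\delta>0$ from $(A_2)$ for the set $C$ and $\varepsilon=D/2$. Put $\eta=\min\{\delta,D\}/4$ and fix $u\in C$.

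Given $x_1,\dots,x_m\in C$, choose an $\eta$-net $v_1,\dots,v_N$ in the compact set $\bigcup_i[x_i,u]$. Define $c_1=v_1$ and $c_j=(1-\frac1j)c_{j-1}\oplus\frac1jv_j$. Then $d(c_N,z)\le N^{-1}\sum_jd(v_j,z)$ for all $z$. Choose $z\in C$ with $d(c_N,z)>D-\eta/N$. It follows that $d(v_j,z)>D-\eta$ for all $j$, and so $d(z,[x_i,u])>D-2\eta$ for all $i$.

Thus $d(x_i,z)\ge D/2$ and $g(u;x_i,z)<\delta$, whence $g(u;z,x_i)\ge\delta$. The convex function $s\mapsto d(x_i,\gamma_{zu}(s))$ is at most $D$ everywhere and at most $D-\delta$ somewhere. Its value at $1/2$ is therefore at most $D-\delta/2$, for every $i$.

So the sets $C\cap B(x,D-\delta/2)$, $x\in C$, have the finite intersection property. By (i) they have a common point, contrary to our supposition.

(iii) This is Kirk's argument [20]; see also [21]. Let $T$ be the mapping. By (i) and Zorn's lemma, there is a minimal nonempty closed convex $T$-invariant set $C$. It equals the closed convex hull of $T(C)$. Suppose that its diameter $D$ is positive, and take $R<D$ from (ii). The set $C'=\{c\in C:C\subset B(c,R)\}$ is nonempty, closed, and convex. If $c\in C'$, then $T(C)\subset B(Tc,R)$, so $Tc\in C'$. Minimality gives $C'=C$, and hence $D\le R$, which is absurd. Thus $C$ is a single point. □

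## 3. Main Results

**Theorem 3.1.** *Let $X$ be a convex geodesic space, $f:X\to X$ a contraction with coefficient $\kappa\in[0,1)$, and $T_1,\dots,T_r:X\to X$ nonexpansive mappings with $F=\bigcap_iF(T_i)\ne\emptyset$. Let $S_r$ be given by (2.4). Assume that $X$ is strictly convex if $r\ge2$, and that one of the following holds:*

(a) *$X$ is reflexive and strictly convex and satisfies $(A_1)$;*

(b) *$X$ satisfies $(A_2)$;*

(c) *$X$ satisfies $(A_0)$, and every $T_i$ is compact.*

*Then there is exactly one point $x^*\in F$ such that*

$$d(p,x^*)\le d\big(p,(1-s)x^*\oplus sf(x^*)\big),\qquad p\in F,\ 0\le s\le1.\tag{3.1}$$

*Let $\{x_n\}$ be defined by (1.3), with $\alpha_n\in(0,1]$. If $\alpha_n\to0$, or if $d(x_n,S_rx_n)\to0$, then $x_n\to x^*$.*

In a smooth Banach space, convexity and differentiation at $s=0$ show that (3.1) is equivalent to (1.2). It is the metric form of Bruck's condition for orthogonal retractions [22]. The proof uses the asymptotic center method of [5, 6] and Suzuki's reduction to a constant $f$ [9], which was carried over to hyperbolic spaces in [23].

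*Proof.* Write $S=S_r$, so that $F(S)=F$ by Lemma 2.3. By (2.1) and the contraction principle, all the implicit equations below have unique solutions.

Fix $u\in X$, and let $v_t=(1-t)Sv_t\oplus tu$ for $0<t\le1$. For $p\in F$, (2.1) gives $d(v_t,p)\le d(u,p)$. Hence

$$d(v_t,Sv_t)=t\,d(Sv_t,u)\le2t\,d(u,p).\tag{3.2}$$

We first show that, whenever $t_n\to0$, the sequence $y_n=v_{t_n}$ has a subsequence converging to a point of $F$. In case (c), the mapping $U_1$ is compact, because $\gamma_{xy}(t)$ depends continuously on $x$ and $y$. Also $d(y_n,U_1y_n)\to0$ by (3.2), and the assertion follows.

In cases (a) and (b), $X$ is reflexive, by assumption or by Proposition 2.6. Take a free ultrafilter $\mathcal U$ on the positive integers and put $\tau(x)=\lim_{\mathcal U}d(y_n,x)$. The sublevel sets of $\tau$ are bounded, closed, and convex, so the set $M$ of its minimizers is nonempty. By (3.2), $\tau(Sx)\le\tau(x)$, and thus $S(M)\subset M$.

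The set $M$ contains a point $q\in F$. In case (b), this is Proposition 2.6(iii). In case (a), fix $p\in F$ and let $q$ be the point of $M$ nearest to $p$. It exists by reflexivity and is unique by strict convexity. Since $d(Sq,p)\le d(q,p)$, we have $Sq=q$.

The $1$-Lipschitz functions $d(y_n,\cdot)$ converge to $\tau$ along $\mathcal U$, uniformly on the compact set $[q,u]$. Therefore

$$\lim_{\mathcal U}g(u;q,y_n)=\tau(q)-\min_{[q,u]}\tau=0.$$

On the other hand, Lemma 2.2 gives $g(u;y_n,q)\le2d(y_n,Sy_n)\to0$. So $\Delta(u;y_n,q)\to0$ along a subsequence. By $(A_1)$, this subsequence converges to $q$.

Next, we identify the limit. By Lemma 2.2 and (3.2), every cluster point $q$ of $v_t$ as $t\to0$ belongs to $F$ and satisfies

$$g(u;q,p)=0,\qquad p\in F.\tag{3.3}$$

If $q,q'\in F$ both satisfy (3.3), then $\Delta(u;q,q')=0$, and $q=q'$ by $(A_0)$. Consequently $v_t$ converges to the unique solution $Qu\in F$ of (3.3).

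By (2.1), the paths belonging to $u$ and $u'$ satisfy $d(v_t,v_t')\le d(u,u')$. Thus $Q$ is nonexpansive, and the contraction $Q\circ f$ has a unique fixed point $x^*$. By (3.3), this is the unique solution of (3.1) in $F$.

Finally, take $u=f(x^*)$, so that $v_t\to x^*$. From (2.1),

$$d(x_n,v_{\alpha_n})\le(1-\alpha_n)d(x_n,v_{\alpha_n})+\alpha_n\kappa\,d(x_n,x^*).$$

Hence $d(x_n,v_{\alpha_n})\le\kappa\,d(x_n,x^*)$, and

$$d(x_n,x^*)\le\frac{d(v_{\alpha_n},x^*)}{1-\kappa}.\tag{3.4}$$

This proves convergence when $\alpha_n\to0$.

Suppose now that $d(x_n,Sx_n)\to0$, but that $\alpha_n$ is bounded away from zero along a subsequence. Along it, $d(Sx_n,f(x_n))=d(x_n,Sx_n)/\alpha_n\to0$, so $d(x_n,f(x_n))\to0$. The subsequence therefore converges to the fixed point $v$ of $f$, and $Sv=v$. This point satisfies both (3.1) and (1.3), so $x_n=v=x^*$ for all $n$. □

We turn to the explicit algorithm. Its proof uses the path $v_t$ constructed above.

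**Theorem 3.2.** *Let $X$, $f$, and $T_1,\dots,T_r$ satisfy the assumptions of Theorem 3.1, and let $a_0>0$. Suppose that $\alpha_n\in[0,1]$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$. Then, for every $z_0\in X$, the sequence (1.4) converges to the solution $x^*$ of (3.1).*

*Proof.* Put $S=S_r$ and $u=f(x^*)$. Define

$$w_0=z_0,\qquad y_n=Sw_n,\qquad w_{n+1}=(1-\alpha_n)y_n\oplus\alpha_nu,$$

and let $d_n=d(w_n,x^*)$. Since $d_{n+1}\le\max\{d_n,d(u,x^*)\}$, both $\{w_n\}$ and $\{y_n\}$ are bounded. Choose $R>0$ with $d(y_n,u)\le R$ for all $n$. Then $d(w_{n+1},Sw_n)\le\alpha_nR\to0$, and Lemma 2.4 gives

$$d(y_n,Sy_n)\le d(w_n,Sw_n)\to0.\tag{3.5}$$

By Lemma 2.2,

$$g(u;x^*,y_n)\le2d(x^*,v_t)+2d(v_t,Sv_t)+\frac{d(y_n,Sy_n)}{t}.$$

Letting first $n\to\infty$ and then $t\to0$, we obtain

$$g(u;x^*,y_n)\to0.\tag{3.6}$$

Fix $\varepsilon>0$. There is $\delta>0$ such that $\Delta(u;y_n,x^*)\ge\delta$ whenever $d(y_n,x^*)\ge\varepsilon$. In cases (a) and (b), this is $(A_1)$. In case (c), $\{y_n\}$ is relatively compact by (3.5) and the compactness of $U_1$, so it follows from $(A_0)$ and the continuity of $\Delta$.

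Let $n$ be so large that $g(u;x^*,y_n)<\delta$ and $\alpha_nR\le\min\{\delta,\varepsilon\}$. If $d(y_n,x^*)<\varepsilon$, then $d_{n+1}\le2\varepsilon$. Otherwise $g(u;y_n,x^*)\ge\delta$, so some $s\in(0,1]$ satisfies

$$d\big((1-s)y_n\oplus su,\,x^*\big)\le d(y_n,x^*)-\delta.$$

The triangle inequality forces $sR\ge\delta$, and hence $\alpha_n\le s$. By convexity,

$$d_{n+1}\le d(y_n,x^*)-\frac{\alpha_n}{s}\,\delta\le d_n-\delta\alpha_n.$$

Thus, for all large $n$,

$$d_{n+1}\le\max\{d_n-\delta\alpha_n,\,2\varepsilon\}.\tag{3.7}$$

Since $\sum\alpha_n=\infty$, the sequence $d_n$ eventually enters $[0,2\varepsilon]$ and stays there. This proves that $w_n\to x^*$.

Finally, (2.1) yields

$$d(z_{n+1},w_{n+1})\le\big(1-(1-\kappa)\alpha_n\big)d(z_n,w_n)+\kappa\alpha_nd_n.$$

By Lemma 2.5, $d(z_n,w_n)\to0$, and so $z_n\to x^*$. □

The next theorem shows that neither strict convexity nor $(A_0)$ can be dispensed with in any convex geodesic space.

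**Theorem 3.3.** *For a convex geodesic space $X$, the following are equivalent.*

(i) *$X$ is strictly convex and satisfies $(A_0)$.*

(ii) *The sequence (1.3) converges to a common fixed point for every finite family of compact nonexpansive self-mappings having one, all positive weights, every contraction $f$, and every sequence $\alpha_n\to0$ in $(0,1]$.*

(iii) *The sequence (1.4) converges to a common fixed point for all such data with $\sum\alpha_n=\infty$ and every $z_0\in X$.*

*If $X$ is proper, the word "compact" may be omitted.*

*Proof.* Case (c) of Theorems 3.1 and 3.2 shows that (i) implies (ii) and (iii). In a proper space every nonexpansive mapping is compact. It remains to show that (ii) and (iii) both fail when (i) does.

Suppose first that $X$ is not strictly convex. A convex function on $[0,1]$ with an interior maximum is constant. So there are points $p$ and $e_1\ne e_2$ such that all of $[e_1,e_2]$ is at the same distance $R>0$ from $p$. Define

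$$T_iv=\gamma_{pe_i}\big(\min\{1,d(v,p)/R\}\big),\qquad i=1,2.$$

These mappings are compact and nonexpansive, and they fix $p$. The point $m=\gamma_{e_1e_2}(1/2)$ satisfies $T_im=e_i\ne m$. With $a_0=a_1=a_2=1/3$, however, $S_2m=m$. For $f\equiv m$ and $z_0=m$, both algorithms remain at $m$.

Suppose next that $X$ is strictly convex but $(A_0)$ fails. Strict convexity makes geodesics unique, so subsegments and reversals of the chosen geodesics are again chosen geodesics. Take $u$ and $x\ne y$ with $\Delta(u;x,y)=0$. Put

$$L=d(x,y),\qquad R=\max\{d(x,u),d(y,u)\},\qquad x^s=\gamma_{xu}(s),\qquad y^s=\gamma_{yu}(s).$$

Then $d(x^s,y)\ge L$ and $d(y^s,x)\ge L$ for all $s$. It follows that

$$d(x^s,y^{s'})\ge L-R\min\{s,s'\}.\tag{3.8}$$

Let $s_k=1/k!$ for $k\ge1$, and define

$$\phi(v)=\min\Big\{L,\ \inf_{j\text{ even}}\big(d(v,x^{s_j})+Rs_{j+1}\big)\Big\},\qquad Tv=\gamma_{xy}\big(\phi(v)/L\big).$$

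The function $\phi$ is $1$-Lipschitz and $\phi(x)=0$. Hence $T$ is compact and nonexpansive, and $Tx=x$.

For even $k$ we have $\phi(x^{s_k})\le Rs_{k+1}$. For odd $k$, applying (3.8) separately to $j<k$ and $j>k$ gives $\phi(y^{s_k})\ge L-Rs_{k+1}$. Thus

$$d(Tx^{s_k},x)\le Rs_{k+1}\quad(k\text{ even}),\qquad d(Ty^{s_k},y)\le Rs_{k+1}\quad(k\text{ odd}).\tag{3.9}$$

Take $r=1$, $T_1=T$, $a_0=a_1=1/2$, and $f\equiv u$. Put $t_k=s_k/(2-s_k)$, and let $q_k$ be the fixed point of the $(1-t_k)$-contraction $G_kv=(1-t_k)S_1v\oplus t_ku$. Uniqueness of geodesics gives

$$(1-t_k)\big(\tfrac12x^{s_k}\oplus\tfrac12x\big)\oplus t_ku=x^{s_k},$$

and the same identity holds with $y$ in place of $x$. For even $k$, (2.1) and (3.9) therefore yield

$$d(q_k,x^{s_k})\le\frac{d(G_kx^{s_k},x^{s_k})}{t_k}\le\frac{Rs_{k+1}}{t_k}\le\frac{2R}{k+1}.$$

Likewise, $d(q_k,y^{s_k})\le2R/(k+1)$ for odd $k$. So $q_{2k}\to x$ and $q_{2k+1}\to y$, and (ii) fails with $\alpha_k=t_k$.

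For (iii), let $\alpha_n=t_k$ on the $k$th of consecutive blocks of integers. Choose the length of that block to be at least $1/t_k$, and so large that the iterates of $G_k$ end within $1/k$ of $q_k$. Then $\alpha_n\to0$ and $\sum\alpha_n=\infty$, while both $x$ and $y$ are cluster points of $\{z_n\}$. □

We do not claim that $(A_1)$ is necessary for noncompact mappings. Lemma 2.1 and case (a), with $X=K$ and $T_i=J_{A_i}$, recover Theorem QCQ and its known extension.

**Corollary 3.4.** *Let $E$ be a reflexive, strictly convex Banach space with a weakly continuous duality map or, more generally, a uniformly Gâteaux differentiable norm. Let $K$, $f$, and $A_1,\dots,A_r$ be as in (1.1), with $\bigcap_iN(A_i)\ne\emptyset$. If $\alpha_n\to0$ or $\|x_n-S_rx_n\|\to0$, then $x_n$ converges strongly to the solution of (1.2). If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then so does $z_n$.*

Proposition 2.6 and case (b), with $r=1$ and $a_0=0$, give the geodesic form of Reich's theorem.

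**Corollary 3.5.** *Let $C$ be a nonempty bounded closed convex subset of a convex geodesic space satisfying $(A_2)$, and let $T:C\to C$ be nonexpansive. Then $F(T)\ne\emptyset$. For each $u\in C$, the path $v_t=(1-t)Tv_t\oplus tu$ converges as $t\to0$, and its limit defines a nonexpansive retraction of $C$ onto $F(T)$.*

**Remark 3.6.** Corollary 3.5 contains Theorem P. Uniformly convex hyperbolic spaces are uniquely geodesic, so the complete ones are convex geodesic spaces. The smoothness axioms of [12] provide a pairing $\pi$ with

$$\pi(\overrightarrow{uy},\overrightarrow{xy})+\pi(\overrightarrow{ux},\overrightarrow{yx})=d(x,y)^2,\qquad d(x^s,y)^2\le(1-s)^2d(x,y)^2+2s\,\pi(\overrightarrow{uy},\overrightarrow{x^sy}),$$

where $x^s=\gamma_{xu}(s)$. They also make $\pi(\overrightarrow{uy},\overrightarrow{xy})$ continuous in $x$, uniformly for $u,x,y$ in a bounded set. Adding the inequality to its counterpart with $x$ and $y$ interchanged gives

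$$d(x^s,y)^2+d(y^s,x)^2\le2(1-s)\,d(x,y)^2+o(s)$$

uniformly on bounded sets. This implies $(A_2)$.

**Example 3.7.** Let $V$ be a reflexive, strictly convex Banach space and $Y$ a proper CAT(0) space, such as the hyperbolic plane. Give $X=V\times Y$ the $\ell_2$ product metric and coordinatewise geodesics. This is a strictly convex, convex geodesic space.

It is also reflexive. Given a downward directed family of nonempty bounded closed convex sets, choose a point in each. Pass to a subnet whose first coordinates converge weakly to $v$ and whose second coordinates converge to $y$. Mazur's theorem, applied to iterated geodesic combinations, and the convexity of balls in $Y$ show that $(v,y)$ lies in every member of the family.

Replacing the $Y$-components of a triangle by a Euclidean comparison triangle preserves its side lengths and does not increase $\Delta$. The images of two given vertices can be kept fixed as the third varies. By Lemma 2.1, $X$ satisfies $(A_1)$ if $V\oplus_2\mathbb R^2$ has a uniformly Gâteaux differentiable norm, and $(A_2)$ if that space is uniformly smooth.

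For instance, take $V=\big(\sum_{n\ge2}(\mathbb R^2,\|\cdot\|_n)\big)_{\ell_2}$. The normalized duality map of $V\oplus_2\mathbb R^2$ acts blockwise and is weakly continuous, so case (a) applies to $X$. When $Y$ is the hyperbolic plane, $X$ is neither linear nor uniformly convex, and neither Theorem QCQ nor Theorem P applies to it.
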